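# THE ASYMPTOTIC DUALITY GAP OF POWER-TRANSFORMED SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transformation $y\mapsto 1-y^{-q}$ is applied to a compact nonconcave program with finitely or infinitely many constraints. We assume a unique interior solution, a regular set of active indices, a constraint qualification and second order sufficiency. The relative Lagrangian duality gap is shown to be $c/q+o(1/q)$, and the constant $c$ is identified. For Morse programs, $c$ is given by a determinant maximization problem and the rescaled optimal multipliers converge to Gaussian measures. If such a program has $c>0$, which happens on an open set of programs, no continuous strictly increasing coordinatewise transformation closes the gap. A sharp bound valid for every $q$ is also proved for weakly concave programs with an exact penalty.

AMS Subject Classification: 90C34, 90C26, 90C46

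Key Words: Semi-Infinite Program, Transformation, Duality Gap, Nonlinear Support, Determinant Maximization

## SIGNIFICANCE AND EXPLANATION

With finitely many constraints, a nonlinear change of units can often make the Lagrangian bound of a nonconcave problem exact. Robust design, uniform approximation and minimax problems have infinitely many constraints, and for them this can be impossible. Under standard second order conditions, we determine the leading term of the error that remains.

## 1. Introduction

The subject of this paper is the program

$$\text{(P)}\qquad \text{maximize }\{f(x)\ \text{ subject to }\ x\in X,\ \ g(x,t)\ge b(t)\ \text{ for all } t\in T\}$$

where $X\subset R^n$ is compact, $T$ is a compact metric space, and $f,g,b$ are continuous and positive. Positivity can be arranged by adding constants. We suppose that (P) is feasible and write $w$ for its value. For $q>0$ let $\tilde y:=1-y^{-q}$, a transformation used by Scarf [15]. The Lagrangian dual of the transformed program gives a bound $d_q\ge w$, defined by

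$$\tilde d_q=\inf_{u\ge0}\ \max_{x\in X}\Big\{\tilde f(x)+\int_T\big(\tilde g(x,t)-\tilde b(t)\big)\,du\Big\}\tag{1.1}$$

where $u$ ranges over the finite measures on $T$.

For finite $T$, power transformations were used by Arrow and Hurwicz [1] to produce local saddle points. Fujiwara [5] obtained a global result for Morse programs under some further assumptions. He constructed a smooth support of the hypograph of the optimum value function which the transformation makes linear, so that the gap vanishes for large $q$. Related results are due to Li [9], Li and Sun [10], and Neussel and Stein [12].

For infinite $T$, Guerra-Vázquez, Rückmann and Werner [6] obtained local saddle points within the reduction approach. That approach replaces the constraints by finitely many implicit ones whose indices move with $x$, so it does not evaluate (1.1). The existence of augmented Lagrange multipliers was studied by Rückmann and Shapiro [14] and by Burachik, Yang and Zhou [3]. We know of no earlier determination of the gap in (1.1) for infinite $T$.

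Under assumptions (A1)–(A4) of Section 2, our main result (Theorem 6.1) is

$$d_q=w\,\big(1+c/q+o(1/q)\big),\qquad 0\le c<\infty,$$

where $c$ is the gap, at exponent one, of a quadratic tangent program. The assumptions allow nonunique multipliers, continua of active constraints and matrix inequalities. For Morse programs we solve the tangent dual completely (Theorem 7.2). In that case $e^{-c}$ is a maximal weighted product of determinants, and the optimal multipliers spread around the active indices as Gaussians of width $q^{-1/2}$.

The gap is not caused by a poor choice of transformation (Theorem 8.1). No transformation with smaller relative curvature does better. If $c>0$, the hypograph has no nonvertical differentiable support at all, and for Morse programs every continuous strictly increasing coordinatewise transformation leaves a gap. In the last section, second order assumptions are replaced by weak concavity and an exact penalty, and a sharp bound is proved for all $q$ (Theorem 9.1).

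## 2. Definitions and Notation

Let $|\mu|$ denote the mass of a finite nonnegative measure $\mu$, and put

$$F_0(x):=\log\frac{w}{f(x)},\qquad F(x,t):=\log\frac{b(t)}{g(x,t)},$$

$$L_q(x,\mu):=e^{qF_0(x)}+\int_T\big(e^{qF(x,t)}-1\big)\,d\mu,\qquad V_q:=\sup_{\mu\ge0}\ \min_{x\in X}L_q(x,\mu).$$

Then (P) minimizes $F_0$ subject to $F\le0$, with value $0$. The substitution $du=(b/w)^q\,d\mu$ turns the Lagrangian in (1.1) into $1-w^{-q}L_q(x,\mu)$. Hence

$$V_q=(w/d_q)^q.\tag{2.1}$$

Sections 2–8 use four assumptions. The first is

(A1): (P) has a unique solution, which is interior to $X$ and is taken to be $0$. Near $0$, the functions $f$ and $g$ have two $x$-derivatives, continuous in $(x,t)$. The active set $T^*:=\{t\mid F(0,t)=0\}$ is nonempty.

Let $a_0,A_0$ be the gradient and Hessian of $F_0$ at $0$. For $t\in T^*$, let $a_t,A_t$ be those of $F(\cdot,t)$.

**Definition** (regular active set). $T^*$ is *regular* if there exist

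- a closed set $E\subset T^*\times R^d$ whose sections $E_t$ are linear subspaces;
- $n\times d$ matrices $B_t$, continuous in $t$, with $\operatorname{Im}B_t^T\subset E_t$;
- an open set $U\supset T^*$, a number $\delta>0$, and continuous maps $\tau:E_\delta\to T$ and $\sigma:U\to E_\delta$, where $E_\delta:=E\cap\{|y|\le\delta\}$, with $\tau(t,0)=t$ and $\sigma(t)=(t,0)$ for $t\in T^*$,

for which the following holds. With

$$H_t:=A_t+B_tB_t^T,\qquad Q(x;t,y):=\tfrac12x^TH_tx-\tfrac12|y-B_t^Tx|^2,$$

we have

$$F(x,\tau(t,y))=a_t^Tx+Q(x;t,y)+o(|x|^2+|y|^2)\quad\text{uniformly in }t,\tag{2.2}$$

$$F(x,s)\le F(x,\tau(\sigma(s)))\quad\text{for } s\in U \text{ and } x \text{ near } 0.\tag{2.3}$$

**Lemma 2.4.** *$T^*$ is regular in each of the following cases.*

*(a) $T$ is finite.*

*(b) $T$ is defined by finitely many $C^2$ inequalities in a Euclidean space, $g,b\in C^2$, and every point of $T^*$, as a maximizer of $F(0,\cdot)$, satisfies linear independence, strict complementarity and second order sufficiency.*

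*(c) $T$ is a smooth manifold without boundary, $g,b\in C^2$, and $T^*$ is a finite disjoint union of smooth closed submanifolds, transversally to which the Hessian of $F(0,\cdot)$ is negative definite.*

*proof.* In (a) take $d=0$.

In (b), $T^*$ is finite. Near each of its points choose $C^2$ coordinates $(y,\rho)$, where $\rho$ lists the active defining functions of $T$. Strict complementarity gives $\partial_\rho F<0$, so $F(x,y,\rho)\le F(x,y,0)$ for small $x,y$ and small $\rho\ge0$. At the point itself $\nabla_yF=0$, and a linear change of $y$ makes $\nabla^2_yF=-I$. Let $\tau$ parametrize the face $\rho=0$, and let $\sigma$ discard $\rho$. Taylor's formula gives (2.2).

In (c), let $E$ be the normal bundle, with minus the Hessian as its metric, embedded isometrically in a trivial bundle. Let $\tau$ be a tubular neighborhood map and $\sigma=\tau^{-1}$. Taylor's formula applies uniformly by compactness. QED

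Case (c) includes a matrix inequality $G(x)\succeq I$, with $G$ positive definite and $C^2$, whatever the eigenvalue multiplicities. One takes $g(x,t)=t^TG(x)t$ on the unit sphere.

A *multiplier* is a measure $u\ge0$ on $T^*$ with $a_0+\int a_t\,du=0$. The *critical cone* is

$$C:=\{z\mid a_0^Tz\le0,\ \ a_t^Tz\le0\ \text{ for all } t\in T^*\}.$$

The remaining assumptions are

(A2): $T^*$ is regular.

(A3): Some $\bar h$ satisfies $a_t^T\bar h<0$ for all $t\in T^*$.

(A4): For every nonzero $z\in C$, some finitely supported multiplier $u$ satisfies $z^T(A_0+\int H_t\,du)z>0$.

(A3) is the Mangasarian–Fromovitz condition and (A4) is the usual second order sufficient condition [2], [7]. The terms $B_tB_t^T$ express the envelope effect of Kawasaki [8].

After shrinking $U$, (2.2) and (2.3) give constants $K_0,\eta_0>0$ such that, for $x$ near $0$,

$$F(x,s)\le\begin{cases}a_t^Tx+K_0|x|^2-|y|^2/4&\text{if } s\in U,\ \sigma(s)=(t,y),\\ -\eta_0&\text{if } s\notin U.\end{cases}\tag{2.5}$$

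By (2.5) and optimality, no direction has negative inner product with $a_0$ and with every $a_t$. So $0$ is a finite convex combination of these vectors, and by (A3) the weight of $a_0$ is positive. Thus a finitely supported multiplier exists.

**Definition** (Morse program). We call (P) a *Morse program* if (A1) holds, case (a) or (b) of Lemma 2.4 applies, and the following conditions hold for $T^*=\{t_1,\dots,t_k\}$. Subscripts $t_i$ are shortened to $i$.

(CQ): $a_1,\dots,a_k$ are linearly independent.

(SCS): The multiplier has all its weights $u_i>0$.

(SOSC): $H:=A_0+\sum u_iH_i$ is positive definite on $N:=\bigcap_{i=1}^k\operatorname{Ker}a_i^T$.

These conditions are imposed only at the global solution. They imply (A2)–(A4), with $C=N$.

## 3. The Tangent Program

This section introduces the program that governs the limit. Its variables are $z\in C$ and $h\in R^n$, corresponding to $x=z/\sqrt q+h/q$:

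$$\text{minimize }\{a_0^Th+\tfrac12z^TA_0z\ \text{ subject to }\ a_t^Th+Q(z;t,y)\le0\ \text{ for all }(t,y)\in E\}.$$

We transform it with exponent one. For a finite measure $\mu\ge0$ on $E$, let

$$L(z,h,\mu):=e^{a_0^Th+z^TA_0z/2}+\int_E\big(e^{a_t^Th+Q(z;t,y)}-1\big)\,d\mu,$$

$$V(\mu):=\inf_{z\in C,\ h\in R^n}L(z,h,\mu),\qquad V:=\sup_\mu V(\mu).$$

**Lemma 3.1.** *We have $V\le1$. Some $\mu$ has $V(\mu)=1$ if and only if*

(S): *a single multiplier $u$ satisfies $z^T(A_0+\int A_t\,du)z\ge0$ for all $z\in C$.*

*proof.* We have $L(0,0,\mu)=1+\int(e^{-|y|^2/2}-1)\,d\mu\le1$.

Suppose $V(\mu)=1$. Then $\mu$ is carried by $\{y=0\}$, where $Q=\frac12z^TA_tz$. Since $h=0$ minimizes $L(0,h,\mu)$, the measure $\mu$ is a multiplier. Expanding $L(rz,0,\mu)\ge1$ as $r\downarrow0$ gives (S).

Conversely, place the multiplier from (S) on $\{y=0\}$. The inequality $e^s\ge1+s$ gives $L\ge1$. QED

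## 4. Localization

Here we construct measures which, even when given a small weight, confine the minimizers of the Lagrangian to a distance of order $q^{-1/2}$ from the solution.

**Lemma 4.1.** *There are measures $\pi_q$ on $T$ with $|\pi_q|\le1$, and numbers $R(K)$ for $K\ge1$, with the following property. Let $q\to\infty$ along a sequence, and let $x_q\in X$ satisfy*

$$e^{qF_0(x_q)}\le K,\qquad \int e^{qF(x_q,t)}\,d\pi_q\le K.\tag{4.2}$$

*Then $z_q:=\sqrt q\,x_q$ satisfies $|z_q|\le R(K)$ for large $q$, its cluster points lie in $C$, and $qF_0(x_q)$ is bounded below.*

*proof.* Put $P_t(x):=a_t^Tx+\frac12x^TH_tx$. We first find $t_1,\dots,t_m\in T^*$ and $\kappa>0$ such that

$$\max\{F_0(x),P_{t_1}(x),\dots,P_{t_m}(x)\}\ge2\kappa|x|^2\quad\text{near } 0.\tag{4.3}$$

Let $z$ be a unit vector. If $z\notin C$, then $F_0$ or some $P_t$ has positive derivative in the direction $z$. If $z\in C$, take $u$ from (A4), so that

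$$F_0(x)+\int P_t(x)\,du=\tfrac12x^T\Big(A_0+\int H_t\,du\Big)x+o(|x|^2).$$

In either case, finitely many indices give an inequality of the form (4.3) for small $x$ with direction near $z$. Compactness of the sphere gives (4.3).

Let $\pi^0$ be a probability measure whose atoms include a dense subset of $T$, a dense subset of $T^*$, and the support of one finitely supported multiplier $\bar u$. On $E_{t_j}$ take the probability density proportional to $e^{-|y|}$, or the unit mass if $E_{t_j}=\{0\}$. Restrict it to $|y|\le\delta\sqrt q$, and let $\pi_q^j$ be its image under $y\mapsto\tau(t_j,y/\sqrt q)$. Define

$$\pi_q:=(\pi^0+\pi_q^1+\dots+\pi_q^m)/(m+1).$$

Assume (4.2). Then $qF_0(x_q)$ is bounded above, and so is $qF(x_q,t)$ for each atom $t$ of $\pi^0$. Every cluster point of $x_q$ is therefore feasible and optimal, so $x_q\to0$.

By (4.3), either $2\kappa|z_q|^2\le\log K$, or $qP_{t_j}(x_q)\ge2\kappa|z_q|^2$ for some $j$. In the second case, (2.2) gives for large $q$

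$$qF(x_q,\tau(t_j,y/\sqrt q))\ge\kappa|z_q|^2-1\qquad\text{if } y\in E_{t_j},\ \ |y-B_{t_j}^Tz_q|\le1.$$

Let $\beta:=\max_t\|B_t\|$. This ball contributes mass at least $\kappa'e^{-\beta|z_q|}$ to $\pi_q$, with a fixed $\kappa'>0$. Hence

$$\kappa'\exp(\kappa|z_q|^2-\beta|z_q|-1)\le K.$$

In both cases $|z_q|$ is bounded in terms of $K$.

It follows that $qF_0(x_q)=\sqrt q\,a_0^Tz_q+O(1)$, and that $qF(x_q,t)=\sqrt q\,a_t^Tz_q+O(1)$ for $t\in T^*$. These quantities are bounded above for a dense set of $t\in T^*$, so the cluster points of $z_q$ lie in $C$. Finally, $qF_0(x_q)+\int qF(x_q,t)\,d\bar u=O(1)$ and the integral is bounded above. So $qF_0(x_q)$ is bounded below. QED

**Corollary 4.4.** $\liminf V_q>0$.

*proof.* By the last assertion of the lemma, there is $\varepsilon>0$ such that, for large $q$, the inequality $\int e^{qF(x,t)}d\pi_q\le2$ implies $e^{qF_0(x)}\ge2\varepsilon$. Whether or not that inequality holds at $x$, we get $L_q(x,\varepsilon\pi_q)\ge\varepsilon$. QED

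## 5. Global Support Theorem

We now turn a dual measure of the tangent program into a bound that is valid on all of $X$.

**Theorem 5.1** (Global Support). *Assume* (A1)–(A4). *For every finite measure $\mu\ge0$ on $E$ and every $\varepsilon\in(0,1)$, there are measures $\mu_q$ on $T$ with*

$$\liminf_{q\to\infty}\ \min_{x\in X}L_q(x,\mu_q)\ge V(\mu)-\varepsilon.$$

*In particular $\liminf V_q\ge V$.*

*proof.* Put $M:=|\mu|$ and $K:=(M+2)/\varepsilon$. Let $\mu'$ be the image of $\mu$ under the nearest point projection of $y$ onto the ball $|y|\le\beta R(K)$. If $|z|\le R(K)$, this ball contains $B_t^Tz$. So the projection does not increase $|y-B_t^Tz|$, and

$$L(z,h,\mu')\ge L(z,h,\mu)\qquad\text{for } |z|\le R(K)\text{ and all } h.\tag{5.2}$$

For large $q$, let $\mu_q$ be $\varepsilon\pi_q$ plus the image of $\mu'$ under $(t,y)\mapsto\tau(t,y/\sqrt q)$. Let $x_q$ minimize $L_q(\cdot,\mu_q)$. Since $L_q(x_q,\mu_q)\le L_q(0,\mu_q)\le1$ and $|\mu_q|\le M+\varepsilon$, the inequalities (4.2) hold. Along a subsequence realizing the lower limit, we may therefore suppose that $\sqrt q\,x_q\to z\in C$ with $|z|\le R(K)$.

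Put $h_q:=qx_q$. These vectors need not be bounded. Still, by (2.2), uniformly on the support of $\mu'$,

$$qF(x_q,\tau(t,y/\sqrt q))=a_t^Th_q+Q(z;t,y)+o(1).$$

Likewise $qF_0(x_q)=a_0^Th_q+\frac12z^TA_0z+o(1)$. Consequently

$$L_q(x_q,\mu_q)+M+\varepsilon\ \ge\ e^{o(1)}\big(L(z,h_q,\mu')+M\big)\ \ge\ e^{o(1)}\big(V(\mu)+M\big),$$

where the last step uses (5.2). QED

## 6. Asymptotic Duality Theorem

In this section the opposite inequality is proved. Call a family $\mu_q$ *asymptotically optimal* if $\min_xL_q(x,\mu_q)\ge V_q-o(1)$. Its *rescaling* $\hat\mu_q$ is the image of $\mu_q|_U$ under $s\mapsto(t,\sqrt q\,y)$, where $(t,y)=\sigma(s)$.

**Theorem 6.1** (Asymptotic Duality). *Assume* (A1)–(A4). *Then $c:=-\log V$ is finite and nonnegative, and*

$$\lim_{q\to\infty}(d_q/w)^q=e^c,\qquad\text{that is,}\qquad d_q-w=\frac{cw}{q}+o(1/q).$$

*We have $c=0$ if and only if* (S) *holds. If $\mu_q$ is asymptotically optimal, then $\mu_q(T\setminus U)\to0$, and every sequence $q\to\infty$ has a subsequence along which $\hat\mu_q$ converges weakly to a maximizer of $V(\cdot)$.*

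*proof.* Let $\mu_q$ be asymptotically optimal. Scale $\bar h$ so that $a_t^T\bar h\le-2$ on $T^*$. By (2.5), $qF(\bar h/q,s)\le-1$ on $T$ for large $q$. Thus

$$-o(1)\le L_q(\bar h/q,\mu_q)\le e^{a_0^T\bar h}+o(1)-(1-e^{-1})|\mu_q|,$$

and the masses are bounded. Given any sequence $q\to\infty$, pass to a subsequence along which $V_q$ converges, $|\mu_q|\to M$, and $\hat\mu_q\to\mu$ against continuous functions vanishing at infinity on $E$. Then $|\mu|\le M$.

Fix $z\in C$ and $h$, and put $x_q:=z/\sqrt q+h/q$. Since $a_0^Tz\le0$,

$$qF_0(x_q)\le a_0^Th+\tfrac12z^TA_0z+o(1).$$

Outside $U$, the function $e^{qF(x_q,\cdot)}$ tends uniformly to zero. Let $s\in U$ have rescaled coordinates $(t,y)$. Since $a_t^Tz\le0$, (2.2) and (2.3) give

$$qF(x_q,s)\le a_t^Th+Q(z;t,y)+o(1)$$

uniformly for bounded $y$. For all $y$, (2.5) gives $qF(x_q,s)\le O(1)-|y|^2/4$. Together these show that

$$e^{qF(x_q,s)}\le e^{a_t^Th+Q(z;t,y)}+o(1)\quad\text{uniformly on } U.$$

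The exponential on the right is continuous on $E$ and vanishes at infinity. Hence

$$\lim V_q\le\limsup L_q(x_q,\mu_q)\le L(z,h,\mu)-(M-|\mu|).$$

Take the infimum over $z$ and $h$, and use Theorem 5.1:

$$V\le\lim V_q\le V(\mu)-(M-|\mu|)\le V.$$

So $V_q\to V$, $V(\mu)=V$ and $M=|\mu|$. No mass is lost, so the convergence is weak and $\mu_q(T\setminus U)\to0$.

We have $0<V\le1$ by Corollary 4.4 and Lemma 3.1, and (2.1) gives the limit formula. Since the supremum $V$ is attained, Lemma 3.1 also gives the criterion for $c=0$. QED

The theorem contains a Laplace formula for the value of a game. Let $G$ be continuous on a compact product $X'\times T$, let $v:=\min_{x'}\max_tG$, and take $s_0>\max|G-v|$.

**Corollary 6.2.** *Suppose that the program with $x=(s,x')\in[-s_0,s_0]\times X'$, $F_0=s$ and $F=G-v-s$ satisfies* (A1)–(A4). *Then the zero-sum game with payoff $e^{qG}$ has mixed value $e^{qv-c+o(1)}$.*

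*proof.* Let $\lambda$ be the value for the payoff $e^{q(G-v)}$, with optimal strategies $\nu$ on $X'$ and $\mu$ on $T$. Then

$$L_q(x,\lambda\mu)\ge e^{qs}+\lambda^2e^{-qs}-\lambda\ge\lambda.$$

For any $\mu'$, the $\nu$-average of $L_q(\cdot,\mu')$ at $s=q^{-1}\log\lambda$ is at most $\lambda$. So $V_q=\lambda$. QED

## 7. Morse Programs and Gaussian Multipliers

Throughout this section (P) is a Morse program. We identify each $E_i$ with $R^{d_i}$, so that $B_i$ is $n\times d_i$. Define

$$\Delta:=\max\Big\{\prod_{i=1}^k(\det W_i)^{u_i/2}\ \text{ subject to }\ 0\prec W_i\preceq I,\ \ \sum_{i=1}^ku_iB_iW_iB_i^T\preceq H\ \text{ on } N\Big\},\tag{7.1}$$

where an empty determinant equals one. After taking logarithms, this is a convex program of the kind studied in [17]. By (SOSC), small multiples of $I$ are strictly feasible. A maximizer exists by compactness, and it is unique by strict concavity of $\log\det$. From now on $W_i$ denotes this maximizer.

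**Theorem 7.2** (Determinant Formula). *For a Morse program,*

$$\lim_{q\to\infty}(w/d_q)^q=\Delta.$$

*For every asymptotically optimal family, the restriction of $\hat\mu_q$ to $E_i$ converges weakly to the possibly degenerate Gaussian measure*

$$\mu_i^*:=\Delta\,u_i\,\mathcal N(0,\,W_i^{-1}-I).$$

*Moreover $c=-\log\Delta$ is positive if and only if $A:=A_0+\sum u_iA_i$ has a negative direction in $N$.*

The Gaussian computation below is modeled on reverse water-filling in rate-distortion theory [4].

*proof.* The last assertion is criterion (S). For the others, by Theorem 6.1 it suffices to show that $\mu^*=(\mu_i^*)$ is the unique maximizer of $V(\cdot)$, with value $\Delta$.

By (CQ), the numbers $s_i:=a_i^Th+\frac12z^TH_iz$ are free variables. Since $a_0=-\sum u_ia_i$,

$$L=\exp\Big(\tfrac12z^THz-\sum u_is_i\Big)+\sum e^{s_i}\int e^{-|y-\zeta_i|^2/2}\,d\mu_i-|\mu|,\qquad \zeta_i:=B_i^Tz.\tag{7.3}$$

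Put

$$s_i(z):=\tfrac12\zeta_i^TW_i\zeta_i-\tfrac12\log\det W_i,\qquad D:=H-\sum u_iB_iW_iB_i^T.$$

(1) *$V(\mu^*)\ge\Delta$.* Gaussian integration gives

$$\int e^{-|y-\zeta_i|^2/2}\,d\mu_i^*=\Delta u_i\,e^{-s_i(z)}.\tag{7.4}$$

Let $r_i:=s_i-s_i(z)$. For $z\in N$, (7.3) becomes

$$L=\Delta\Big[\exp\Big(\tfrac12z^TDz-\sum u_ir_i\Big)+\sum u_i(e^{r_i}-1)\Big]\ge\Delta,$$

because $z^TDz\ge0$ and $e^r\ge1+r$.

(2) *$V(\mu)\le\Delta$ for every $\mu$.* The Kuhn–Tucker conditions for (7.1) provide $S\succeq0$ with $\operatorname{Im}S\subset N$, and $Y_i\succeq0$, such that

$$W_i^{-1}=K_i+Y_i,\qquad Y_i(I-W_i)=0,\qquad \operatorname{tr}SD=0,$$

where $K_i:=B_i^TSB_i$. Thus $W_i,Y_i,K_i$ commute. In a common orthonormal eigenbasis, an eigenvalue $\lambda$ of $K_i$ corresponds to the eigenvalue $1/\max(\lambda,1)$ of $W_i$ and to the eigenvalue $\max(1-\lambda,0)$ of $Y_i$.

Let $z$ be random with law $\mathcal N(0,S)$, and choose $s_i=s_i(z)$. The form $z^TDz$ is nonnegative and has mean zero, so it vanishes on $\operatorname{Im}S$. Hence the first term of (7.3) equals $\Delta$.

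The coordinates of $\zeta_i$ in the eigenbasis are independent. For a coordinate $\zeta$ of variance $\lambda$,

$$\mathbb E\big[\sqrt\lambda\,e^{\zeta^2/(2\lambda)-(y-\zeta)^2/2}\big]=1\quad(\lambda\ge1),$$

$$\mathbb E\big[e^{\zeta^2/2-(y-\zeta)^2/2}\big]=e^{-(1-\lambda)y^2/2}\quad(0\le\lambda<1).$$

Multiplying over the coordinates and integrating in $y$, we obtain

$$V(\mu)\le\mathbb EL=\Delta-\sum_i\int\big(1-e^{-y^TY_iy/2}\big)\,d\mu_i\le\Delta.\tag{7.5}$$

(3) *Uniqueness.* Let $V(\mu)=\Delta$. By (7.5), $\mu_i$ is carried by $\operatorname{Ker}Y_i$, which is contained in $\operatorname{Im}K_i$. The same is true of $\mu_i^*$.

Also $L=\Delta$ at $(z,s(z))$ almost surely, and hence for all $z\in\operatorname{Im}S$ by continuity. These points minimize $L$, so $\partial L/\partial s_i=0$ there. This says that $\mu_i$ satisfies (7.4) for all $\zeta_i\in B_i^T\operatorname{Im}S=\operatorname{Im}K_i$. So $\mu_i$ and $\mu_i^*$ are finite measures on $\operatorname{Im}K_i$ with the same Gaussian convolution. Taking Fourier transforms gives $\mu_i=\mu_i^*$. QED

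**Remark 7.6.** The formula can be written in the original data. Let $u_i^*=u_iw/b(t_i)$ be the ordinary multipliers of (P), and let $\mathcal L:=\nabla^2f+\sum u_i^*\nabla_x^2g(\cdot,t_i)$ at $0$. In any coordinates $\eta$ on the face of $T$ through $t_i$, put

$$\Gamma_i:=\nabla^2_{x\eta}g\,\big[\nabla^2_\eta(g-b)\big]^{-1/2}.$$

The gradient terms produced by the logarithms vanish on $N$, and we obtain

$$\lim q(d_q-w)=\min\Big\{-\tfrac12\sum u_i^*b(t_i)\log\det W_i\ \Big|\ 0\prec W_i\preceq I,\ \ \mathcal L\preceq\sum u_i^*\Gamma_i(I-W_i)\Gamma_i^T\text{ on } N\Big\}.$$

**Example 7.7.** Let $x=(s,z)\in[-1,1]^{1+r}$, $T=[-1,1]^r$ and $0<\alpha<1$. Take $b=1$, $f=e^{-F_0}$ and $g=e^{-F}$, with

$$F_0=-s,\qquad F=s+\tfrac\alpha2|z|^2-\tfrac12|z-t|^2.$$

This is a Morse program with $k=1$ and $u_1=1$. On $N$ we have $H=\alpha I$ and $B_1=I$. Hence $W_1=\alpha I$ and $c=\frac r2\log(1/\alpha)$.

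By compactness and the implicit function theorem, the Morse conditions and the negative direction of $A$ persist under small $C^2$ changes of $f,g,b$. So $c>0$ on a nonempty open set of programs.

**Remark 7.8.** If $A$ is positive definite on $N$, the local and nonlocal argument of [5], credited there to Westhoff, shows that the gap is exponentially small. Take $\mu=\sum u_i\delta_{t_i}$. The function $(L_q(\cdot,\mu)-1)/q$ is nondecreasing in $q$. At $0$ it has value and gradient zero, and for large $q$ its Hessian is positive definite. So $L_q(\cdot,\mu)\ge1$ on a fixed open ball for all large $q$.

Off this ball, $\max\{F_0,\max_{t\in T'}F(\cdot,t)\}\ge2\varepsilon$ for some finite $T'$ and some $\varepsilon>0$. Adding mass $e^{-\varepsilon q}$ at each point of $T'$ gives $1-V_q=O(e^{-\varepsilon q})$. If $0$ remains the unique solution when the inactive constraints are deleted, no added mass is needed, and $d_q=w$ for large $q$.

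## 8. Other Transformations

This section compares the power transformation with its competitors. A *coordinatewise transformation* $\varphi$ consists of continuous functions $\varphi_0(y)$ and $\varphi(t,y)$, strictly increasing in $y>0$. It is *smooth* if the $y$-derivatives are positive and jointly continuous. Its bound $d_\varphi\ge w$ is defined by

$$\varphi_0(d_\varphi)=\inf_{u\ge0}\max_{x\in X}\Big\{\varphi_0(f(x))+\int\big(\varphi(t,g(x,t))-\varphi(t,b(t))\big)\,du\Big\}.$$

The hypograph of the optimum value function is

$$\hat K:=\{(y_0,y)\in R\times C(T)\mid y_0\le f(x),\ y\le g(x,\cdot)\ \text{ for some } x\in X\}.$$

A *nonvertical differentiable support* is a function $P$, Fréchet differentiable at $(w,b)$ with $\partial P/\partial y_0>0$, which has a local maximum over $\hat K$ at $(w,b)$.

**Theorem 8.1.** *Assume* (A1)–(A4).

*(a) Let $\varphi$ be smooth, with each component twice differentiable in $y$ and satisfying $-y\varphi''/\varphi'\le q+1$. Then $d_\varphi\ge d_q$. Thus the least gap in this class is $cw/q+o(1/q)$.*

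*(b) If $c>0$, then $\hat K$ has no nonvertical differentiable support.*

*(c) If $c>0$, then $d_\varphi>w$ for every smooth $\varphi$. If in addition* (P) *is a Morse program, this holds for every coordinatewise transformation.*

Part (a) uses Pratt's comparison of risk aversions [13]. Part (b) is related to the necessary conditions for augmented Lagrange multipliers in [14].

*proof.* (a) The inequality says that each component is a convex function of $\tilde y$. Tangent lines give

$$\varphi_0(f)-\varphi_0(d_q)\ge k_0(\tilde f-\tilde d_q),\qquad \varphi(t,g)-\varphi(t,b)\ge k(t)(\tilde g-\tilde b),$$

with $k_0>0$ and $k(\cdot)$ positive and continuous. Apply (1.1) to the measure $k(t)\,du/k_0$.

(b) Suppose that $P$ exists. Substitute $y_0=we^{-\gamma_0}$ and $y=be^{-\gamma}$, and normalize the derivative of $P$. We obtain a signed measure $u$ such that

$$\gamma_0+\int\gamma\,du\ge-o(|\gamma_0|+\|\gamma\|)\tag{8.2}$$

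whenever $F_0(x)\le\gamma_0$ and $F(x,\cdot)\le\gamma$ for some $x$.

First take $x=0$ and $\gamma_0=0$. Small nonnegative functions $\gamma$ show that $u\ge0$. The choice $\gamma=rF(0,\cdot)$ with $r\downarrow0$ shows that $u$ is carried by $T^*$. Next, $\gamma_0=F_0(x)$ and $\gamma=F(x,\cdot)-F(0,\cdot)$, with $x\to0$, show that $u$ is a multiplier.

Now let $z\in C$. The multiplier equation forces $a_0^Tz=0$, and $a_t^Tz=0$ on the support of $u$. Take

$$\gamma_0=F_0(rz),\qquad\gamma=\max\{F(rz,\cdot),-Kr^2\},$$

with $K$ so large that $\gamma=F(rz,\cdot)$ on that support for small $r$. By (2.5), $|\gamma_0|+\|\gamma\|=O(r^2)$. Then (8.2) gives $z^T(A_0+\int A_t\,du)z\ge0$. So (S) holds and $c=0$.

(c) Suppose $d_\varphi=w$. By (A3) and (2.5) there is a strictly feasible point. Hence the dual objective has bounded, weak-$*$ closed sublevel sets, and it attains its infimum at some $u$. The function

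$$P(y_0,y)=\varphi_0(y_0)+\int\varphi(t,y(t))\,du$$

then supports $\hat K$ at $(w,b)$. For smooth $\varphi$ this contradicts (b).

For general $\varphi$, evaluation at $x=0$ shows that $u$ is carried by $T^*$. Therefore $0$ remains optimal when the inactive constraints are deleted. In the Morse case the remaining program is finite and satisfies (CQ). Its second order necessary condition gives $A\succeq0$ on $N$, so $c=0$. QED

## 9. A Bound Without Second Order Assumptions

In this final section (A1)–(A4) are dropped and $X$ is convex. Fix $\theta>0$, and let $\mathcal G$ consist of $F_0$ and the functions $F_0+\theta F(\cdot,t)$, $t\in T$. Their maximum $\Pi$ is the usual penalty function, and it is exact when $\Pi\ge0$ on $X$.

We assume *weak concavity* in the following sense: there is a linear map $\Lambda:R^n\to R^r$ such that $G+\frac12|\Lambda x|^2$ is convex on $X$ for every $G\in\mathcal G$. Define

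$$m(\xi):=\min_{x\in X}\{\Pi(x)+\tfrac12|\Lambda x-\xi|^2\},\qquad Z(p):=\Big(\frac p{2\pi}\Big)^{r/2}\int_{R^r}e^{-p\,m(\xi)}\,d\xi.$$

When $\Pi=0$, this is a scaled Wills functional of $\Lambda X$. The integration in the next proof follows Shtarkov's argument in universal coding; for both notions see Mourtada [11].

**Theorem 9.1.** *Under weak concavity, $(d_q/w)^q\le Z(q/\theta)^\theta$ for every $q>0$. In particular:*

*(a) If $\Pi\ge0$ and $\Lambda X$ lies in a cube of side $\ell$, then*
$$(d_q/w)^q\le\Big(1+\ell\sqrt{q/(2\pi\theta)}\Big)^{\theta r}.$$

*(b) If $\Pi(x)\ge\frac\kappa2|\Lambda(x-x^*)|^2$ on $X$ for some $x^*$ and some $\kappa>0$, then*
$$(d_q/w)^q\le(1+1/\kappa)^{\theta r/2}.$$

*For $\theta=1$ and every $r$, each of these bounds is asymptotically attained by some program.*

*proof.* The minimax theorem [16], applied on the weakly compact set of probability measures $\nu$ on $X$, gives

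$$V_q=\min\Big\{\int e^{qF_0}\,d\nu\ \text{ subject to }\int e^{qF(\cdot,t)}\,d\nu\le1\ \text{ for all } t\Big\}.\tag{9.2}$$

Take an optimal $\nu$, and put $p:=q/\theta$ and $d\nu':=e^{-pF_0}d\nu$. Then $\int e^{pG}d\nu'\le1$ for every $G\in\mathcal G$, and Jensen's inequality gives $|\nu'|\ge V_q^{-1/\theta}$.

For $\xi\in R^r$, let $\rho(\xi)$ be the mass of the measure $e^{-p|\Lambda x-\xi|^2/2}\,d\nu'$, and let $x_\xi\in X$ be its barycenter. The function $\exp\big(p(G+\frac12|\Lambda x-\xi|^2)\big)$ is convex, so

$$1\ge\int e^{pG}\,d\nu'\ge\rho(\xi)\exp\Big(p\big(G(x_\xi)+\tfrac12|\Lambda x_\xi-\xi|^2\big)\Big).$$

The point $x_\xi$ does not depend on $G$. Maximizing over $G$ gives $\rho(\xi)\le e^{-pm(\xi)}$, and integrating over $\xi$ gives $|\nu'|\le Z(p)$. With (2.1) this proves the first assertion.

Part (a) follows from $m(\xi)\ge\frac12\operatorname{dist}(\xi,\text{cube})^2$. Part (b) follows from $m(\xi)\ge\frac{\kappa}{2(1+\kappa)}|\xi-\Lambda x^*|^2$.

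In Example 7.7 take $\theta=1$, $\Lambda x=\sqrt{1-\alpha}\,z$ and $\kappa=\alpha/(1-\alpha)$. The bound in (b) is then $\alpha^{-r/2}=e^c$, which is the limit of $(d_q/w)^q$.

For (a), put $\alpha=0$ in the same example, so that $\ell=2$. For large $q$, let $z$ be uniform on $[-1,1]^r$ and fix $s$ by $e^{qs}=(2q/\pi)^{r/2}$. This measure is feasible in (9.2). Hence

$$(2q/\pi)^{r/2}\le(d_q/w)^q\le\big(1+\sqrt{2q/\pi}\big)^r,$$

and the ratio of the two bounds tends to one. QED

## References

1. K.J. Arrow and L. Hurwicz, "Reduction of Constrained Maxima to Saddle-Point Problems", Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, 5(1956), 1-20.
2. J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.
3. R.S. Burachik, X.Q. Yang, and Y.Y. Zhou, "Existence of Augmented Lagrange Multipliers for Semi-infinite Programming Problems", Journal of Optimization Theory and Applications, 173(2017), 471-503.
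4. T.M. Cover and J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, Hoboken, NJ, 2006.
5. O. Fujiwara, "Duality in Nonconcave Programs Using Transformations", Technical Summary Report #2241, Mathematics Research Center, University of Wisconsin-Madison, 1981.
6. F. Guerra-Vázquez, J.-J. Rückmann, and R. Werner, "On Saddle Points in Nonconvex Semi-infinite Programming", Journal of Global Optimization, 54(2012), 433-447.
7. R. Hettich and K.O. Kortanek, "Semi-infinite Programming: Theory, Methods, and Applications", SIAM Review, 35(1993), 380-429.
8. H. Kawasaki, "An Envelope-like Effect of Infinitely Many Inequality Constraints on Second-order Necessary Conditions for Minimization Problems", Mathematical Programming, 41(1988), 73-96.
9. D. Li, "Zero Duality Gap for a Class of Nonconvex Optimization Problems", Journal of Optimization Theory and Applications, 85(1995), 309-324.
10. D. Li and X.L. Sun, "Existence of a Saddle Point in Nonconvex Constrained Optimization", Journal of Global Optimization, 21(2001), 39-50.
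11. J. Mourtada, "Universal Coding, Intrinsic Volumes, and Metric Complexity", arXiv:2303.07279, 2023.
12. F. Neussel and O. Stein, "On Supportedness-Promoting Image Space Transformations in Multiobjective Optimization", Optimization (2026), doi:10.1080/02331934.2026.2680422.
13. J.W. Pratt, "Risk Aversion in the Small and in the Large", Econometrica, 32(1964), 122-136.
14. J.-J. Rückmann and A. Shapiro, "Augmented Lagrangians in Semi-infinite Programming", Mathematical Programming, 116(2009), 499-512.
15. H. Scarf (with T. Hansen), The Computation of Economic Equilibria, Yale University Press, New Haven, CT, 1973.
16. M. Sion, "On General Minimax Theorems", Pacific Journal of Mathematics, 8(1958), 171-176.
17. L. Vandenberghe, S. Boyd, and S.-P. Wu, "Determinant Maximization with Linear Matrix Inequality Constraints", SIAM Journal on Matrix Analysis and Applications, 19(1998), 499-533.
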